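\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title{Switching control of underactuated multi-channel systems with unknown dry friction and the number of agents it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how many agents are needed to stabilize an object by pushing when its dry friction law is unknown. The object has $n$ degrees of freedom, and the agents switch among finitely many push-only channels that positively span $\R^n$. One agent is known to suffice in the linear model associated with an ellipsoidal limit surface. For the class of centrally symmetric, smooth and strongly convex limit surfaces, we prove that $\lceil n/2\rceil$ agents are necessary and sufficient, whatever the channel layout. Without symmetry, the number is $n$. For smaller teams, we obtain the exact robustness margin. Sufficiency is achieved by an event-triggered controller that uses no friction or inertia parameter, needs no quasi-static assumption, and tolerates any bounded switching delay. It converges globally to a constant goal if the agents are strong enough to make the object slide. Necessity holds against all controllers and is shown by quasi-static plants. The lower bound $\lceil n/2\rceil$ persists with inertia for layouts in general position under noninstantaneous switching. For planar Coulomb sliding, two agents suffice for every compactly supported pressure distribution with more than one support point. For each such distribution on a uniform floor, there is a positively spanning layout with which one agent cannot stabilize the quasi-static motion.
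\end{abstract}

\section{Introduction}

A team of robots can move an object without grasping it by pushing at a few contact points. If the team is small, it cannot generate an arbitrary wrench, and the robots have to change contacts during the task. Lee, Dimarogonas and Kim \cite{lee} modeled this situation as an underactuated multi-channel system in which the assignment of agents to channels is a control variable. Their event-triggered controller works for any number of agents, even one, provided that the channels positively span the wrench space. They treated noninstantaneous switching for a linear quasi-static model with known parameters, and they named motion beyond the quasi-static regime and model uncertainty as remaining difficulties. The authors in \cite{marchesini} later addressed relocation delays and safety for a free-flyer with known inertia.

In the linear model, one agent can replace many because pushes applied in succession add up, to first order, like pushes applied together. Dry friction does not obey this superposition principle. The velocity of a sliding object is normal to a convex limit surface at the applied wrench \cite{goyal}, and this relation is linear up to scaling only under the ellipsoidal approximation \cite{howe}. The actual surface depends on the pressure distribution under the object, which is usually unknown \cite{mason}. This study asks how many agents must push \emph{simultaneously} once the approximation is dropped, and how they should be controlled.

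Unknown support friction has a long history in robotics. The authors in \cite{lynch} characterized the planar objects that are controllable by point and line pushing, and they planned with pushes whose outcome is insensitive to the support distribution. Their analysis, which also draws on the symmetry of the limit surface, is the closest precedent for our planar results. However, their point pusher may use a continuum of contacts, and controllability does not by itself provide a feedback law. The work in \cite{sudsang} moves a polygon with three robots by confining it geometrically. Non-ellipsoidal convex models are used in \cite{zhou}, and the controllers in \cite{heins,wang} dispense with a prior friction model and are validated empirically. In the multi-agent setting, the planner of \cite{tang} assumes a known ellipsoidal limit surface, and its guarantee requires the attainable velocities to span positively. The study in \cite{nguyen} characterizes when four pushers on a rectangle positively span the wrenches. To our knowledge, the number of agents required on a finite set of channels under an unknown limit surface has not been determined.

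Our results concern a constant goal, positively spanning channels, and agents that can overcome friction. The contributions are the following.
\begin{itemize}
\item We design an event-triggered switching controller that uses no friction or inertia parameter. It is globally stabilizing, with or without inertia and under any bounded switching delay, if the distortion of a smooth, strongly convex limit surface is below a generalized cosine measure of the layout. For $n_a$ agents, this margin is $\gamma_{n_a}$ in general and $\gamma_{2n_a}$ for centrally symmetric surfaces (Theorems~\ref{thm:stability} and~\ref{thm:margin}).
\item We prove that both margins are exact for every layout. Above them, some quasi-static plant cannot be stabilized by any controller (Theorem~\ref{thm:converse}). Symmetry of friction is therefore worth exactly a doubling of the team. Handling all such surfaces takes $\lceil n/2\rceil$ agents with symmetry and $n$ agents without it (Corollary~\ref{cor:number}).
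\item We show that the lower bound $\lceil n/2\rceil$ also holds for plants with inertia when the layout is in general position and switching takes a positive time (Theorem~\ref{thm:inertia}).
\item For planar Coulomb friction, we remove the smoothness and strong convexity assumptions. Two agents suffice for every compactly supported pressure distribution that is not a single point (Theorem~\ref{thm:two}). For every such distribution on a uniform floor, one agent fails in the quasi-static regime for some positively spanning layout (Theorem~\ref{thm:one}).
\end{itemize}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:control} develops the controller and its stability analysis, and Section~\ref{sec:converse} proves the converse results. Planar pushing is treated in Section~\ref{sec:planar}. Section~\ref{sec:examples} computes the margins of two layouts, and Section~\ref{sec:conclusion} concludes.

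\section{Problem Formulation}\label{sec:problem}

\subsection{Notations and preliminaries}

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\pos(S)$ for the set of nonnegative combinations of elements of $S$. Convex subdifferentials $\partial$ and gradients $\nabla$ are never taken with respect to the configuration $q$. Standard facts of convex analysis are used as in \cite{rockafellar}. The letter $K$ denotes positive constants that may change from line to line.

\begin{definition}[cosine measures]
For $B=[b_1\ \cdots\ b_m]\in\R^{n\times m}$ and $k\ge1$, let
\begin{equation}\label{eq:gamma}
\begin{aligned}
\Sigma_k&=\bigcup_{I\subset[m],\,|I|\le k}\pos\{b_i:i\in I\},\\
\gamma_k&=\min_{\|c\|=1}\ \max_{w\in\Sigma_k,\,\|w\|=1}c^\top w .
\end{aligned}
\end{equation}
\end{definition}

The closed cone $\Sigma_k$ consists of the wrenches that $k$ agents can apply at once, and $\Sigma_k+\Sigma_k=\Sigma_{2k}$. The number $\gamma_1$ is the cosine measure of direct search \cite{kolda}. For unit columns, it is the constant $d_1$ of \cite{lee}. Let $\kappa$ be the largest norm of the pseudoinverse of a matrix formed by linearly independent columns of $B$, and put $W=n\kappa\max_i\|b_i\|$.

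\begin{lemma}\label{lem:cone}
Let the columns of $B$ positively span $\R^n$. Then $\gamma_k>0$, and $\gamma_k=1$ if and only if $k\ge n$. Every unit vector $w\in\Sigma_k$ can be written as $w=B\hat u$, where $\hat u$ has at most $\min\{k,n\}$ nonzero entries, $0\le\hat u\le\kappa$, and $\sum_i\|b_i\hat u_i\|\le W$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, a nonnegative combination of vectors is a nonnegative combination of a linearly independent subset of them. This gives $\hat u$ and shows that $\Sigma_n=\R^n$. For $k<n$, the closed set $\Sigma_k$ lies in finitely many proper subspaces, so $\gamma_k<1$. Finally, every $c\ne0$ has $c^\top b_i>0$ for some $i$, and compactness gives $\gamma_k\ge\gamma_1>0$.
\end{proof}

\subsection{System model}

For the configuration $q\in\R^n$ and body velocity $v\in\R^n$, consider
\begin{equation}\label{eq:plant}
\begin{gathered}
\dot q=G(q)v,\\
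M(q)\dot v+C(q,v)\in B(\delta)u-\partial\Psi(q,v).
\end{gathered}
\end{equation}
As in \cite{lee}, $B(\delta)u=\sum_i b_i\delta_iu_i$, and the inputs satisfy
\begin{equation}\label{eq:inputs}
\delta\in\{0,1\}^m,\qquad \textstyle\sum_i\delta_i=n_a,\qquad 0\le u\le u_u,
\end{equation}
with $n_a\in[m]$. Each change of $\delta$ is preceded by a relocation period during which $u=0$. The lengths of these periods are bounded but otherwise arbitrary and unknown.

The function $\Psi$ is the power dissipated by dry friction, and the term $\partial\Psi$ expresses the principle of maximum dissipation \cite{goyal}. Define
\begin{equation}
N(q,w)=\max_{\Psi(q,v)\le1}w^\top v,\qquad H=\tfrac12N^2 .
\end{equation}
The limit surface at $q$ is $\{w:N(q,w)=1\}$. We make the following assumptions, in which all constants are positive.

\begin{assumption}\label{as:span}
The columns of $B$ positively span $\R^n$.
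\end{assumption}
\begin{assumption}\label{as:G}
$G$ is Lipschitz, and $G$ and $G^{-1}$ are bounded.
\end{assumption}
\begin{assumption}\label{as:friction}
$\Psi(q,\cdot)$ is convex and positively homogeneous of degree one, $\psi_0\|v\|\le\Psi(q,v)\le\psi_1\|v\|$, and $|\Psi(q,v)-\Psi(q',v)|\le L\|q-q'\|\|v\|$.
\end{assumption}
\begin{assumption}\label{as:inertia}
Either $M=0$ and $C=0$ (the quasi-static case), or the following holds (the inertial case). The matrix $M$ is symmetric and $C^1$ with bounded derivative, and $M_0I\preceq M\preceq M_1I$. The function $C$ is continuous, $\|C(q,v)\|\le L\|v\|^2$, and $v^\top C=\frac12v^\top\dot Mv$.
\end{assumption}
\begin{assumption}\label{as:force}
With $\bar\lambda=u_u/\kappa$,
\[
\bar\lambda\,\inf\{N(q,w):q\in\R^n,\ w\in\Sigma_{n_a},\ \|w\|=1\}>1 .
\]
\end{assumption}

Assumption~\ref{as:force} says that the team can make the object slide with each wrench direction available to it. It holds if $u_u>\kappa\psi_1$, and it does not involve the initial state. Assumptions~\ref{as:span} and~\ref{as:G} are in force throughout, and a \emph{plant} is a triple $(M,C,\Psi)$ satisfying Assumptions~\ref{as:friction}--\ref{as:force}. Solutions satisfy \eqref{eq:plant} almost everywhere. Here $q$ is absolutely continuous, and so is $v$ in the inertial case.

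\begin{definition}\label{def:distortion}
A plant has \emph{distortion at most} $\epsilon\in[0,1)$ if, for each $q$, the function $H(q,\cdot)$ is differentiable and there is $a=a(q)>0$ such that, for all $w,w'$,
\begin{equation}\label{eq:distortion}
\|\nabla H(q,w)-\nabla H(q,w')-a(w-w')\|\le\epsilon a\|w-w'\|.
\end{equation}
It is \emph{regular} if this holds for some $\epsilon<1$, \emph{reversible} if $\Psi(q,-v)=\Psi(q,v)$, and \emph{ellipsoidal} if each $H(q,\cdot)$ is a quadratic form.
\end{definition}

Condition \eqref{eq:distortion} holds exactly when $H(q,\cdot)$ is $a(1-\epsilon)$-strongly convex with $a(1+\epsilon)$-Lipschitz gradient. Regularity is what we mean by a smooth and strongly convex limit surface. Distortion is measured from a sphere, to which any nominal ellipsoid is reduced by a linear change of $v$. Reversibility is central symmetry of the limit surface, which Coulomb friction has.

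Let $q_d$ be a constant goal and $e_q=q_d-q$. Put $e=[e_q;v]$ in the inertial case and $e=e_q$ in the quasi-static case.

\begin{problem}\label{prob}
Given only $B$, $G$, $n_a$, $u_u$, $q_d$ and measurements of $(q,v)$, design a controller that satisfies \eqref{eq:inputs} and \emph{stabilizes} every plant in a given class. That is, closed-loop solutions exist for all $t\ge0$, and for each $R>0$ there are $K_R,\sigma_R>0$ such that all solutions with $\|e(0)\|\le R$ obey
\begin{equation}\label{eq:goal}
\|e(t)\|\le K_R\exp(-\sigma_Rt)\|e(0)\|.
\end{equation}
\end{problem}

The constants in \eqref{eq:goal} may depend on the plant and on the bound on the relocation periods. The controller depends on neither of these, nor on $R$. Our negative results use the following notion, which rules out every controller, including one that knows the plant.

\begin{definition}\label{def:obstructed}
System \eqref{eq:plant} is \emph{obstructed} at $q_d$ if there are $\rho>0$ and rest states arbitrarily close to $q_d$ from which no admissible input yields a solution with $\|e(t)\|\le\rho$ for all $t\ge0$ and $q(t)\to q_d$.
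\end{definition}

We record some consequences of Assumption~\ref{as:friction}. The functions $H$ and $\frac12\Psi^2$ are convex conjugates. Hence the gap
\begin{equation}\label{eq:gap}
g(q,w,j)=H(q,w)+\tfrac12\Psi(q,j)^2-w^\top j
\end{equation}
is nonnegative and vanishes exactly when $j\in\partial H(q,w)$. If $w\in\partial\Psi(q,v)$, then
\begin{equation}\label{eq:normal}
w^\top v=\Psi(q,v),\qquad v\in\Psi(q,v)\,\partial H(q,w).
\end{equation}
Also, $\|w\|/\psi_1\le N(q,w)\le\|w\|/\psi_0$. The functions $\Psi(q,\cdot)$ and $\Psi(q',\cdot)$ agree up to a factor $1+L\|q-q'\|/\psi_0$, and so do $N(q,\cdot)$ and $N(q',\cdot)$. Therefore
\begin{equation}\label{eq:gaplip}
|g(q,w,j)-g(q',w,j)|\le K\|q-q'\|(\|w\|^2+\|j\|^2).
\end{equation}

\section{Event-Triggered Switching Control}\label{sec:control}

The controller has three layers. For a fixed assignment, a velocity feedback produces a displacement that is approximately proportional to $\nabla H$, although $H$ is unknown. A switching plan combines several such displacements into a descent step. An event-triggering condition adjusts the step size.

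\subsection{Controller for a fixed channel assignment}

Let $w\in\Sigma_{n_a}$ be a unit vector, let $\hat u$ be as in Lemma~\ref{lem:cone}, and let $h>0$. The \emph{stroke} $(w,h)$ starts with the object at rest. The agents occupy $n_a$ channels that include the support of $\hat u$, and for one unit of time they apply
\begin{equation}\label{eq:stroke}
\begin{gathered}
u=\lambda_h(w^\top v)\,\hat u,\\
\lambda_h(s)=\begin{cases}\sqrt{h/s}&\text{if } s>h/\bar\lambda^2,\\ \bar\lambda&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
They then set $u=0$ and wait until the object stops. Since $\bar\lambda\kappa=u_u$, the constraints \eqref{eq:inputs} hold.

\begin{lemma}\label{lem:stroke}
For each plant there is $K$ with the following property. During any stroke $(w,h)$ with $h\le W$ that starts at $q_0$, we have $\|v\|+\|q-q_0\|\le Kh$, and the object stops within time $Kh$ of release. Its final configuration $q_1$ satisfies
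\begin{equation}\label{eq:strokeresult}
\|q_1-q_0-hG(q_0)j\|\le Kh^2
\end{equation}
for some $j$ with $\|j\|\le K$ and $g(q_0,w,j)\le Kh$.
\end{lemma}
\begin{proof}
All estimates below are uniform in $q_0$, $w$ and $h$.

\textbf{Step 1:} The energy $E=\frac12v^\top Mv$ satisfies $\dot E=v^\top B(\delta)u-\Psi(q,v)$ by \eqref{eq:normal}. If $u=0$, then $v=0$ in the quasi-static case, and in the inertial case
\begin{equation}\label{eq:coast}
\dot E\le-\psi_0\|v\|\le-\psi_0\sqrt{2E/M_1}.
\end{equation}
Thus an object released with velocity $v_0$ keeps speed $O(\|v_0\|)$, stops within time $O(\|v_0\|)$, travels a distance $O(\|v_0\|^2)$, and then stays at rest. Under \eqref{eq:stroke},
\[
\dot E\le\sqrt{h\|v\|}-\psi_0\|v\|,
\]
and the right-hand side is negative for $\|v\|>h/\psi_0^2$. Hence $\|v\|=O(h)$ in both cases. With $j=h^{-1}\int_0^1v\,dt$, this proves every assertion except the bound on $g$. Since $g(q_0,w,j)$ is bounded, it suffices to prove that bound for small $h$.

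\textbf{Step 2:} The function
\[
U_h(s)=\min_{0<\lambda\le\bar\lambda}(\lambda s+h/\lambda)
\]
is concave, with $U_h'=\lambda_h$ and $U_h(hs)=hU_1(s)$. The closed loop is therefore
\begin{equation}\label{eq:flow}
\begin{gathered}
M\dot v+C\in-\partial\Phi_q(v),\\
\Phi_q(v)=\Psi(q,v)-U_h(w^\top v),
\end{gathered}
\end{equation}
where $\Phi_q$ is convex. Let $\nu=N(q_0,w)$, take $j^*\in\partial H(q_0,w)$, and put $v^*=hj^*$. Then $\Psi(q_0,j^*)=\nu$ and $w^\top j^*=\nu^2$. Assumption~\ref{as:force} gives $U_1(\nu^2)=2\nu$, so $\Phi_{q_0}(v^*)=-h\nu$.

We apply the usual averaging estimate for convex gradient flows to $Z=\frac12(v-v^*)^\top M(v-v^*)$. By \eqref{eq:flow} and Step 1,
\begin{align*}
\dot Z&\le\Phi_q(v^*)-\Phi_q(v)+O(h^3)\\
&\le-h\nu-\Phi_{q_0}(v)+O(h^2).
\end{align*}
This also holds for $M=0$. Integrate over $[0,1]$, and use $Z(0)=O(h^2)$, $Z(1)\ge0$ and Jensen's inequality. After division by $h$, we obtain, with $s=w^\top j$,
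\begin{equation}\label{eq:A12}
\underbrace{\Psi(q_0,j)-s/\nu}_{A_1}+\underbrace{s/\nu+\nu-U_1(s)}_{A_2}\le Kh .
\end{equation}

\textbf{Step 3:} We have $A_1\ge0$ by the definition of $N$, and $A_2\ge0$ by taking $\lambda=1/\nu$ in $U_1$. For $s\le\bar\lambda^{-2}$, the term $A_2$ is decreasing in $s$ and is at least $(\nu-1/\bar\lambda)^2/\nu$. This is bounded away from zero by Assumption~\ref{as:force}. For small $h$, \eqref{eq:A12} thus forces $s>\bar\lambda^{-2}$, and then $A_2=(\sqrt s-\nu)^2/\nu$. It follows that
\[
\Psi(q_0,j)-\nu=A_1+(s-\nu^2)/\nu=O(\sqrt h).
\]
Hence $g(q_0,w,j)=\frac12(\Psi(q_0,j)-\nu)^2+\nu A_1=O(h)$.
\end{proof}

\begin{remark}\label{rem:exist}
In the quasi-static case, \eqref{eq:flow} says that $v$ minimizes the coercive convex function $\Phi_q$. In both cases, the closed loop is a differential inclusion whose right-hand side is upper semicontinuous with nonempty compact convex values. Solutions therefore exist \cite{filippov}, and by Step 1 they extend over the whole stroke. Uniqueness is not needed, as all estimates hold for every solution.
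\end{remark}

\subsection{Switching plan}

A \emph{plan} assigns to each level $\ell\in\{1,2,\dots\}$ and each unit vector $c$ a list $w_1,\dots,w_{n_\ell}\in\Sigma_{n_a}$, not all zero, with $\sum_i\|w_i\|\le W$.

\begin{definition}\label{def:descending}
A plan is \emph{descending} for a plant if there are $\beta,\eta>0$ and $\ell_0$ such that, for all $q$, all unit $c$, all $\ell\ge\ell_0$ and all vectors $j_i$,
\begin{equation}\label{eq:descending}
g(q,w_i,j_i)\le\eta\|w_i\|^2\ \ \forall i\quad\Longrightarrow\quad c^\top\textstyle\sum_ij_i\ge\beta .
\end{equation}
\end{definition}

Our main example is the \emph{$r$-stroke plan}, which does not depend on $\ell$. Choose a unit vector $\bar w\in\Sigma_{rn_a}$ that maximizes $c^\top\bar w$. Represent it as in Lemma~\ref{lem:cone}, and divide the channels used into $r$ groups of at most $n_a$ each. This gives
\begin{equation}\label{eq:split}
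\bar w=w_1+\dots+w_r,\quad w_i\in\Sigma_{n_a},\quad c^\top\bar w\ge\gamma_{rn_a}.
\end{equation}
If $rn_a\ge n$, then $\bar w=c$. In that case the plan only requires a basic feasible solution of $B\hat u=c$, $\hat u\ge0$, and no integer program is solved.

\subsection{Event-triggering condition}

The controller first sets $u=0$, waits until the object is at rest, and initializes $\ell=1$. It then repeats the following \emph{cycle}.
\begin{enumerate}
\item If $e_q=0$, keep $u=0$ from then on. Otherwise set
\[
c=\frac{G(q)^\top e_q}{\|G(q)^\top e_q\|},\quad\alpha=2^{-\ell},\quad h=\alpha\min\{1,\|e_q\|\}.
\]
\item For each nonzero $w_i$ in the list for $(\ell,c)$, perform the stroke $(w_i/\|w_i\|,\,h\|w_i\|)$.
\item Let $e_q^+$ be the resulting error. Increase $\ell$ by one if the following event is triggered:
\begin{equation}\label{eq:event}
\|e_q^+\|>\|e_q\|-\alpha h .
\end{equation}
\end{enumerate}
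Halving the step after an insufficient decrease is borrowed from direct search \cite{kolda}, and a similar logic is used in adaptive switching control \cite{fu}.

\subsection{Stability analysis}

\begin{theorem}\label{thm:stability}
Let Assumptions~\ref{as:span}--\ref{as:force} hold, and let the plan be descending for the plant. Then, for any bound on the relocation periods:
\begin{enumerate}[label=S\arabic*)]
\item The constraints \eqref{eq:inputs} hold, and consecutive changes of $\delta$ are at least one unit of time apart.
\item The number of events \eqref{eq:event} is bounded independently of the initial state and the goal.
\item The controller stabilizes the plant in the sense of Problem~\ref{prob}.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement S1 holds by construction. For the others, we estimate one cycle, show that events cease at a fixed level, and then iterate.

\textbf{Step 1:} Consider a cycle that starts at $q_0$ and has total displacement $d$. Lemma~\ref{lem:stroke} and $\sum_i\|w_i\|\le W$ give
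\begin{equation}\label{eq:incycle}
\|q-q_0\|+\|v\|\le Kh
\end{equation}
throughout the cycle. Let $j_i$ be $\|w_i\|$ times the vector given by Lemma~\ref{lem:stroke} for the $i$th stroke, with $j_i=0$ if $w_i=0$. By \eqref{eq:gaplip}, \eqref{eq:incycle} and the homogeneity of $g$,
\begin{equation}\label{eq:cycle}
\begin{gathered}
\|d-hG(q_0)\textstyle\sum_ij_i\|\le Kh^2,\\
g(q_0,w_i,j_i)\le Kh\|w_i\|^2 .
\end{gathered}
\end{equation}
The constants do not depend on $\ell$.

\textbf{Step 2:} Since $h\le2^{-\ell}$, \eqref{eq:descending} applies for all sufficiently large $\ell$. With $\beta'=\beta/\sup_q\|G(q)^{-1}\|$, it gives $e_q^\top G(q_0)\sum_ij_i\ge\beta'\|e_q\|$. Using $h\le\alpha$ and $h\le\alpha\|e_q\|$, we obtain
\begin{align*}
\|e_q^+\|=\|e_q-d\|&\le\|e_q\|-\frac{e_q^\top d}{\|e_q\|}+\frac{\|d\|^2}{2\|e_q\|}\\
&\le\|e_q\|-h(\beta'-K\alpha).
\end{align*}
Hence there is a level $\ell^*$, independent of $q_0$ and $q_d$, at which \eqref{eq:event} is never triggered. The level never exceeds $\ell^*$, which proves S2.

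\textbf{Step 3:} Let $R_0$ be the value of $\|e_q\|$ at the start of the first cycle. By \eqref{eq:incycle}, a cycle with an event multiplies $\|e_q\|$ by at most $1+K$. The other cycles decrease it. Thus $\|e_q\|\le K_1R_0$ at the start of every cycle, where $K_1=(1+K)^{\ell^*}$. Each cycle without an event then multiplies $\|e_q\|$ by at most
\[
1-4^{-\ell^*}/(1+K_1R_0).
\]
Since $\ell\le\ell^*$, the duration of a cycle lies between one and a fixed constant. By \eqref{eq:incycle}, $\|e\|$ during a cycle is at most a constant times $\|e_q\|$ at its start. Finally, by \eqref{eq:coast}, the initial wait lasts $O(\|e(0)\|)$, and during it $\|e\|\le K(\|e(0)\|+\|e(0)\|^2)$. Together with Remark~\ref{rem:exist}, these estimates give S3.
\end{proof}

The unit of time is arbitrary, so any dwell time can be prescribed. By S1 and \eqref{eq:goal}, accuracy $\varsigma$ is reached with $O(\log(1/\varsigma))$ switches as $\varsigma\to0$, uniformly on bounded sets of initial states.

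It remains to decide when the $r$-stroke plan is descending. For reversible friction, the \emph{sum} of two responses is also a \emph{difference} of two responses, and differences are controlled by \eqref{eq:distortion}. This substitutes for the missing superposition principle.

\begin{theorem}\label{thm:margin}
Let Assumptions~\ref{as:span}--\ref{as:force} hold, and let the plant have distortion at most $\epsilon$. The controller with the $r$-stroke plan satisfies S1--S3 in each of the following cases:
\begin{enumerate}
\item $r=1$ and $\epsilon<\gamma_{n_a}$;
\item $r=2$, the plant is reversible, and $\epsilon<\gamma_{2n_a}$;
\item $r=n$, the plant is ellipsoidal, and $\epsilon<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case $\epsilon<\gamma_{rn_a}$. Fix $q$ and omit it from the notation. We first show that
\begin{equation}\label{eq:key}
\big\|\textstyle\sum_i\nabla H(w_i)-a\bar w\big\|\le\epsilon a .
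\end{equation}

\textbf{Case 1:} Apply \eqref{eq:distortion} to $(\bar w,0)$ and use $\nabla H(0)=0$.

\textbf{Case 2:} Since $\nabla H$ is odd,
\[
\nabla H(w_1)+\nabla H(w_2)=\nabla H(w_1)-\nabla H(-w_2).
\]
Apply \eqref{eq:distortion} to $(w_1,-w_2)$, whose difference is $\bar w$. The wrench $-w_2$ is never applied and need not be available.

\textbf{Case 3:} By linearity the sum equals $\nabla H(\bar w)$, and the argument of Case 1 applies.

Next, $\nabla H$ is $2a$-Lipschitz, so for all $d$,
\[
\tfrac12\Psi(j)^2\ge j^\top(w+d)-H(w)-\nabla H(w)^\top d-a\|d\|^2 .
\]
Maximizing over $d$ yields $\|j-\nabla H(w)\|^2\le4a\,g(w,j)$. If the premise of \eqref{eq:descending} holds, \eqref{eq:split} and \eqref{eq:key} therefore give
\[
c^\top\textstyle\sum_ij_i\ge a(\gamma_{rn_a}-\epsilon)-2W\sqrt{a\eta}.
\]
For a unit vector $w$, the number $N(w)^2=w^\top\nabla H(w)$ lies in $[a(1-\epsilon),a(1+\epsilon)]$. Hence $a(q)$ is bounded above and away from zero. The plan is thus descending for small $\eta$, and Theorem~\ref{thm:stability} applies.
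\end{proof}

\section{Necessary Number of Agents}\label{sec:converse}

One might hope to improve Theorem~\ref{thm:margin} by using more strokes or by identifying the friction law. We show that no such improvement exists.

All obstructions below have the same form. Let $c_0$ be a unit vector and $p=G(q_d)^{-\top}c_0$. Suppose that, for some $\rho>0$, every solution that starts at rest and keeps $\|e\|\le\rho$ satisfies
\begin{equation}\label{eq:barrier}
p^\top G(q)v\le0\quad\text{almost everywhere}.
\end{equation}
Then $p^\top q$ is nonincreasing along these solutions. None of them converges to $q_d$ if $p^\top q(0)<p^\top q_d$, so the system is obstructed. Since $G(q)^\top p\to c_0$ as $q\to q_d$, a sufficient condition for \eqref{eq:barrier}, after decreasing $\rho$, is that these solutions satisfy
\begin{equation}\label{eq:strict}
c_0^\top v\le-\tau_0\|v\|\quad\text{for a fixed }\tau_0>0.
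\end{equation}

\subsection{Exactness of the robustness margin}

We will separate $\Sigma_{n_a}$ from a direction $c$ by a conical surface $\Gamma$. The next lemma builds a friction law for which the velocity component along $c$ changes sign on $\Gamma$.

\begin{lemma}\label{lem:interp}
Let $0<\epsilon'<\epsilon<1$, let $\Gamma\subset\R^n$ be a cone containing $0$, not necessarily convex, and let $\mathcal U$ be a set of unit vectors such that
\begin{equation}\label{eq:chord}
|c^\top(x-x')|\le\epsilon'\|x-x'\|\quad\forall x,x'\in\Gamma,\ c\in\mathcal U.
\end{equation}
Then there are differentiable convex functions $H_c$, $c\in\mathcal U$, positively homogeneous of degree two, such that
\begin{enumerate}[label=(\alph*)]
\item $w\mapsto\nabla H_c(w)-w$ is $\epsilon$-Lipschitz;
\item $c^\top\nabla H_c=0$ on $\Gamma$;
\item $H_c\le(1+K\|c-c'\|)H_{c'}$ for all $c,c'\in\mathcal U$;
\item $H_c$ is even if $\Gamma=-\Gamma$.
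\end{enumerate}
\end{lemma}
\begin{proof}
The construction is given in Appendix A.
\end{proof}

\begin{theorem}\label{thm:converse}
Let Assumptions~\ref{as:span} and~\ref{as:G} hold, let $r\in\{1,2\}$, and let $\gamma_{rn_a}<\epsilon<1$. For every $u_u>0$ and $q_d$, there is a quasi-static plant with distortion at most $\epsilon$, reversible if $r=2$, that is obstructed at $q_d$ even under instantaneous switching. If $G$ is constant, its friction can be taken independent of $q$, and convergence to $q_d$ is impossible from an entire open half-space.
\end{theorem}
\begin{proof}
\textbf{Step 1:} Let $\gamma=\gamma_{rn_a}$, and let $c_0$ attain the minimum in \eqref{eq:gamma}. Put $P=I-c_0c_0^\top$ and $\tau=\gamma/\sqrt{1-\gamma^2}$. The inequality $c_0^\top w\le\gamma\|w\|$ can be written as
\begin{equation}\label{eq:below}
c_0^\top w\le\tau\|Pw\|\qquad\forall w\in\Sigma_{rn_a}.
\end{equation}
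We construct a positively homogeneous, $\tau$-Lipschitz function $\sigma$ on $c_0^\perp$, odd if $r=2$, such that
\begin{equation}\label{eq:sigma}
c_0^\top w\le\sigma(Pw)\qquad\forall w\in\Sigma_{n_a}.
\end{equation}
For $r=1$, take $\sigma(y)=\tau\|y\|$. For $r=2$, start from McShane's formula \cite{mcshane}:
\[
\sigma_0(y)=\sup_{w\in\Sigma_{n_a}}\{c_0^\top w-\tau\|y-Pw\|\}.
\]
By \eqref{eq:below}, $\sigma_0(y)\le\tau\|y\|$. Thus $\sigma_0$ is finite, $\tau$-Lipschitz and positively homogeneous, and it satisfies \eqref{eq:sigma}. Since $w+w'\in\Sigma_{2n_a}$ for $w,w'\in\Sigma_{n_a}$, the triangle inequality and \eqref{eq:below} give
\begin{align*}
&\sigma_0(y)+\sigma_0(-y)\\
&\quad\le\sup_{w,w'\in\Sigma_{n_a}}\{c_0^\top(w+w')-\tau\|P(w+w')\|\}\le0 .
\end{align*}
Hence $\sigma(y)=\frac12(\sigma_0(y)-\sigma_0(-y))\ge\sigma_0(y)$ has all the required properties.

\textbf{Step 2:} Let $\Gamma=\{y+\sigma(y)c_0:y\in c_0^\perp\}$. For $x,x'\in\Gamma$, the Lipschitz bound gives $|c_0^\top(x-x')|\le\gamma\|x-x'\|$. Choose a neighborhood $\mathcal U$ of $c_0$ in the unit sphere on which \eqref{eq:chord} holds with $\epsilon'=(\gamma+\epsilon)/2$ and on which $c_0^\top c>\tau\|Pc\|$. Take $H_c$ from Lemma~\ref{lem:interp}.

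For $c\in\mathcal U$ and $w\in\Sigma_{n_a}$, the continuous function
\[
t\mapsto c_0^\top(w+tc)-\sigma(P(w+tc))
\]
is nonpositive at $t=0$ and tends to $+\infty$. So $w+tc\in\Gamma$ for some $t\ge0$. Convexity and (b) then yield
\begin{equation}\label{eq:sign}
c^\top\nabla H_c(w)\le c^\top\nabla H_c(w+tc)=0 .
\end{equation}

\textbf{Step 3:} Let $p=G(q_d)^{-\top}c_0$. On a small ball $\|q-q_d\|\le\rho$, the Lipschitz map $c(q)=G(q)^\top p/\|G(q)^\top p\|$ takes values in $\mathcal U$. Extend it to $\R^n$ by composing with the projection onto this ball. For a constant $a>0$, define
\[
N(q,w)=\sqrt{2aH_{c(q)}(w)},\quad\Psi(q,v)=\max_{N(q,w)\le1}w^\top v .
\]
The function $N(q,\cdot)$ is positively homogeneous with convex sublevel sets. Hence it is convex and is the polar of $\Psi(q,\cdot)$. By (a), $N^2/(a\|w\|^2)\in[1-\epsilon,1+\epsilon]$ for $w\ne0$. By (c), $N(q,\cdot)\le(1+K\|q-q'\|)N(q',\cdot)$. Taking polars gives Assumption~\ref{as:friction}, and Assumption~\ref{as:force} holds for large $a$. The resulting quasi-static plant has distortion at most $\epsilon$ by (a), and it is reversible for $r=2$ by (d).

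For any admissible input, $w=B(\delta)u$ lies in $\Sigma_{n_a}\cap\partial\Psi(q,v)$. By \eqref{eq:normal}, $v$ is a nonnegative multiple of $\nabla H_{c(q)}(w)$. Thus \eqref{eq:sign} implies \eqref{eq:barrier} on the ball. If $G$ is constant, then $c(q)=c_0$ and \eqref{eq:barrier} holds everywhere.
\end{proof}

\begin{corollary}\label{cor:number}
Let Assumptions~\ref{as:span} and~\ref{as:G} hold. Problem~\ref{prob} is solvable
\begin{enumerate}
\item for the class of ellipsoidal plants, for every $n_a\ge1$;
\item for the class of regular reversible plants, if and only if $n_a\ge\lceil n/2\rceil$;
\item for the class of all regular plants, if and only if $n_a\ge n$.
\end{enumerate}
With fewer agents in 2) or 3), the class contains an obstructed quasi-static plant.
\end{corollary}
\begin{proof}
Ellipsoidal plants are regular by Assumption~\ref{as:friction}. By Lemma~\ref{lem:cone}, $\gamma_{rn_a}=1$ exactly when $rn_a\ge n$. Apply Theorem~\ref{thm:margin} when this holds and Theorem~\ref{thm:converse} when it does not.
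\end{proof}

\begin{remark}
These numbers do not depend on the layout. Adding channels can bring $\gamma_{2n_a}$ close to one, but no finite set of channels makes fewer than $n/2$ agents sufficient for all regular reversible plants. We make no claim about the borderline value $\epsilon=\gamma_{rn_a}<1$.
\end{remark}

\subsection{Analysis with inertia and noninstantaneous switching}

An object with inertia can be struck and left to slide, which produces motions that the quasi-static model excludes. The following result shows that this does not lower the required number of agents for layouts in general position.

\begin{theorem}\label{thm:inertia}
Let Assumptions~\ref{as:span} and~\ref{as:G} hold, let $2n_a<n$, and let any $2n_a$ columns of $B$ be linearly independent. Suppose that every relocation lasts at least $\Delta>0$. Then, for every $u_u>0$, there is a regular reversible inertial plant, with $C=0$ and with $M$ and $\Psi$ independent of $q$, that is obstructed at every goal.
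\end{theorem}
\begin{proof}
\textbf{Step 1:} Choose a unit vector $c_0\notin\Sigma_{2n_a}\cup(-\Sigma_{2n_a})$ and put $P=I-c_0c_0^\top$. If $w,w'\in\Sigma_{n_a}$ and $P(w+w')=0$, then $w+w'=0$, and linear independence gives $w=w'=0$. Consequently, $\|w\|\le D\|Pw\|$ on $\Sigma_{n_a}$ for some $D$, and the closed cone $Y=P\Sigma_{n_a}$ meets $-Y$ only at $0$.

There is therefore a smooth odd function $\chi$ on the unit sphere of $c_0^\perp$ that equals one near the unit vectors of $Y$. Let $\zeta$ be smooth, with $\zeta=0$ on $[0,\frac14]$ and $\zeta=1$ on $[\frac12,1]$. For $\xi=y+zc_0$ with $y\perp c_0$, define
\[
\Psi_0(\xi)=\|\xi\|+\theta z\,\chi(y/\|y\|)\,\zeta(\|y\|/\|\xi\|),
\]
where the last term is zero for $y=0$. This function is even, positively homogeneous, and smooth away from $0$. Fix $\theta\in(0,1)$ so small that $\Psi_0>0$ and the Hessian of $\frac12\Psi_0^2$ lies between $\frac12I$ and $2I$ away from $0$. Then $\Psi_0$ is a norm and $\Psi_0\le2\|\cdot\|$.

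\textbf{Step 2:} For $\mu,\Lambda>0$, put $S=P+\Lambda c_0c_0^\top$ and
\[
M=\mu S^2,\qquad C=0,\qquad\Psi(v)=\mu\Psi_0(Sv).
\]
The function $\frac12\Psi^2$ is even and strongly convex with Lipschitz gradient, and so is its conjugate $H$. On $\Sigma_{n_a}$,
\[
N(w)\ge\frac{\|S^{-1}w\|}{2\mu}\ge\frac{\|w\|}{2D\mu}.
\]
Fix $\mu<\bar\lambda/(2D)$. We then have a regular reversible plant for every $\Lambda$. In the variable $\xi=Sv$, its dynamics are
\begin{equation}\label{eq:xi}
\dot\xi\in f-\partial\Psi_0(\xi),\qquad f=\mu^{-1}S^{-1}B(\delta)u .
\end{equation}
Write $f=f_y+f_zc_0$. Then $f_y$ lies in $Y_\delta=P\pos\{b_i:\delta_i=1\}$, and $|f_z|\le D\|f_y\|/\Lambda$. The input bound gives $\|f_y\|\le\bar f$ for some $\bar f\ge1$ independent of $\Lambda$. Set $\tau=\theta/(2\bar f)$ and $\Lambda=D/\tau$, so that
\begin{equation}\label{eq:fz}
f_z+\tau\|f_y\|\le\theta\min\{1,\|f_y\|\}.
\end{equation}

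\begin{claim}\label{claim:cone}
For fixed $\delta$ and any admissible $u(\cdot)$, the closed convex cone
\[
\mathcal K_\delta=\{y+zc_0:y\in Y_\delta,\ z+\tau\|y\|\le0\}
\]
is forward invariant under \eqref{eq:xi}.
\end{claim}
The claim is proved in Appendix B.

\textbf{Step 3:} By \eqref{eq:coast}, there is $\rho>0$ such that an object released with $\|v\|\le\rho$ stops within time $\Delta$. Consider a solution that starts at rest and keeps $\|e\|\le\rho$. Count each relocation period as part of the preceding assignment, with $u=0$. Then every assignment begins at rest, and Claim~\ref{claim:cone} gives $\xi\in\mathcal K_\delta$ at all times. Hence $c_0^\top v\le-(\tau/\Lambda)\|Pv\|$, which implies \eqref{eq:strict}.
\end{proof}

\section{Application to Nonprehensile Cooperative Manipulation}\label{sec:planar}

Consider a rigid object sliding in the plane. Here $n=3$, the configuration consists of a position and an angle $\vartheta$, and $G=\operatorname{diag}(R(\vartheta),1)$, where $R(\vartheta)$ is the rotation matrix. For $v=[v_p;\omega]$, the body point $x\in\R^2$ has velocity $v_p+\omega x^\perp$, with $x^\perp=[-x_2;x_1]$. Coulomb's law gives
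\begin{equation}\label{eq:coulomb}
\Psi(q,v)=\int\mu(q,x)\,\|v_p+\omega x^\perp\|\,d\pi(x).
\end{equation}

\begin{assumption}\label{as:coulomb}
The pressure distribution $\pi$ is a finite positive Borel measure whose support is compact and has more than one point. The friction coefficient $\mu$ is Borel, takes values in $[\mu_0,\mu_1]$ with $\mu_0>0$, and is Lipschitz in $q$ uniformly in $x$.
\end{assumption}

A nonzero $v$ leaves at most one body point at rest, so Assumption~\ref{as:coulomb} implies Assumption~\ref{as:friction}. Rigid-body inertia satisfies Assumption~\ref{as:inertia} for any location of the center of mass. The friction is reversible, and Corollary~\ref{cor:number} suggests that two agents are needed. Neither direction follows from it, however. Point supports create flat facets on the limit surface \cite{goyal}, so the plant need not be regular. Conversely, the laws built in Section~\ref{sec:converse} need not have the form \eqref{eq:coulomb}.

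\subsection{Controller design for two agents}

Two strokes can cancel when their wrenches lie on opposite facets. We avoid this by sweeping through a family of splittings. By Lemma~\ref{lem:cone}, write $c=c_1+c_2+c_3$ with $c_i\in\Sigma_1$ and $\sum_i\|c_i\|\le W$. For $t\in[0,1]$, with indices taken modulo 3, put
\[
w_i^+(t)=c_i+tc_{i+1},\qquad w_i^-(t)=(1-t)c_{i+1}+c_{i+2}.
\]
Both vectors lie in $\Sigma_2$, and their sum is $c$. At level $\ell$, the \emph{sweeping plan} lists the $6\ell$ vectors $w_i^\pm(k/\ell)/(3\ell)$ for $i\in[3]$ and $k\in[\ell]$. Their norms sum to at most $W$.

\begin{theorem}\label{thm:two}
Consider the planar system with friction \eqref{eq:coulomb} and $n_a\ge2$, and let Assumptions~\ref{as:span}, \ref{as:inertia}, \ref{as:force} and~\ref{as:coulomb} hold. Then the controller with the sweeping plan, which does not depend on $\pi$, $\mu$ or the inertia, satisfies S1--S3.
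\end{theorem}
\begin{proof}
By Theorem~\ref{thm:stability}, it suffices to show that the plan is descending. We omit $q$ from the notation.

\textbf{Step 1:} Let $w^\pm=w_i^\pm(t)$, and suppose that $g(w^\pm,j^\pm)\le\eta\|w^\pm\|^2$. For any $w'$, the inequality $g(w',j)\ge0$ gives
\[
j^\top(w-w')\ge H(w)-H(w')-g(w,j).
\]
Apply this with $(w,j)=(w^\pm,j^\pm)$ and $w'=\pm(w^+-w^-)/2$, so that $w-w'=c/2$. Adding the two inequalities and using that $H$ is even, we obtain
\begin{equation}\label{eq:pair}
\begin{gathered}
c^\top(j^++j^-)\ge2D_i(t)-2\eta W^2,\\
D_i(t)=H(w^+)+H(w^+-c)-2H(w^+-c/2).
\end{gathered}
\end{equation}
By convexity, $D_i(t)\ge0$.

\textbf{Step 2:} We show that $D_i(t)>0$ for some $i$ and $t$. By dominated convergence, $\Psi$ is differentiable at $v\ne0$ unless $v$ is a rotation about an atom of $\pi$. This excludes only countably many lines through the origin. Hence the plane $c^\perp$ contains a point $v_0\neq0$ of differentiability.

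Let $F=\nabla\Psi(v_0)$. Since $F^\top v_0=\Psi(v_0)>0$, the vectors $F$ and $c$ are linearly independent. For $s\in\R$,
\[
N(F+sc)\ge(F+sc)^\top v_0/\Psi(v_0)=1,
\]
with equality exactly when $F+sc\in\partial\Psi(v_0)=\{F\}$. As $N$ is a norm, it follows that $N$ has a unique minimizer on every line $bF+\R c$ with $b\in\R$.

Let $\phi$ be a linear functional with kernel $\operatorname{span}\{F,c\}$. The three numbers $\phi(c_i)$ sum to zero. Choose $i$ so that $\phi(c_{i+1})$ has the largest absolute value. Then $\phi(c_i)\phi(c_{i+1})\le0$, and $\phi(w_i^+(t))=0$ for some $t\in[0,1]$. For this $t$, the segment from $w^+-c$ to $w^+$ lies on one of the lines above. Suppose that $D_i(t)=0$. Convexity of $N$ and strict convexity of the square then force $N$ to take the same value at the endpoints and the midpoint of the segment. Every point of the segment thus minimizes $N$ on the line, contradicting uniqueness.

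\textbf{Step 3:} Consider all norms \eqref{eq:coulomb} in which $\mu(q,\cdot)$ is replaced by a measurable function with values in $[\mu_0,\mu_1]$. These functions form a weakly sequentially compact subset of $L^2(\pi)$. Weak convergence gives pointwise, hence locally uniform, convergence of the norms, and then of their duals. The corresponding functions $H$ therefore form a compact family under locally uniform convergence. The triples $(c_1,c_2,c_3)$ with $\sum_i\|c_i\|\le W$ and $\|\sum_ic_i\|=1$ also form a compact set.

Step 2 applies to all these data. By continuity, there is $\beta>0$ such that
\[
\tfrac13\textstyle\sum_i\int_0^1D_i(t)\,dt\ge\beta
\]
for all $q$ and $c$. The functions $D_i$ are uniformly Lipschitz in $t$. Scale the vectors in \eqref{eq:pair} by $1/(3\ell)$, which preserves the premise of \eqref{eq:descending}, and sum over the plan. The total progress along $c$ is at least $2\beta-K/\ell-2\eta W^2$. This exceeds $\beta$ for large $\ell$ and small $\eta$.
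\end{proof}

\subsection{Failure of a single agent}

We use Blaschke's characterization of ellipsoids in the following form \cite{james}. Let $N$ be a norm on $\R^3$. Suppose that for every $c\ne0$ there is a plane through the origin all of whose points $w$ satisfy $N(w+tc)\ge N(w)$ for all $t\in\R$. Then $N^2$ is a quadratic form.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{as:coulomb} hold with constant $\mu$. There is a finite positively spanning layout, in which each channel is a force along a body-fixed line, such that the quasi-static system with friction \eqref{eq:coulomb} and $n_a=1$ is obstructed at every goal. This holds for every $u_u$, even under instantaneous switching, and for all sufficiently close layouts.
\end{theorem}
\begin{proof}
\textbf{Step 1:} We show that the limit surface is not an ellipsoid. After scaling and a shift of the reference point, assume that $\mu=1$ and that $\pi$ is a probability measure with mean zero. A unit rotation about $y\in\R^2$ dissipates
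\[
f(y)=\Psi([-y^\perp;1])=\int\|x-y\|\,d\pi(x),
\]
and $f(y)=\|y\|+O(1/\|y\|)$ as $\|y\|\to\infty$. If $\Psi^2$ were a quadratic form, then $f(y)^2-\|y\|^2$ would be a bounded polynomial, hence a constant $b$.

For $0\le s<1$, Parseval's identity applied to $(1-s\exp(\mathrm i\varphi))^{1/2}$ shows that the mean of $|1-s\exp(\mathrm i\varphi)|$ over $\varphi$ is
\[
\sum_{k\ge0}\binom{1/2}{k}^2s^{2k}=1+\frac{s^2}4+\frac{s^4}{64}+\cdots.
\]
Put $m_k=\int\|x\|^kd\pi$. Averaging $f$ over a circle of large radius $\varrho$ would give
\[
\sqrt{\varrho^2+b}=\varrho+\frac{m_2}{4\varrho}+\frac{m_4}{64\varrho^3}+O(\varrho^{-5}).
\]
The coefficient of $\varrho^{-3}$ on the left is $-b^2/8\le0$, whereas $m_4>0$. Thus $\Psi^2$ is not a quadratic form, and neither is $N^2$.

\textbf{Step 2:} For a unit vector $c$, define the open set
\[
\mathcal D_c=\{w:N(w+tc)<N(w)\text{ for some }t>0\}.
\]
If $\pos(\mathcal D_c)\ne\R^3$, then $\mathcal D_c$ lies in a closed half-space bounded by a plane through the origin. Being open, it misses this plane. For $w$ in the plane, neither $w$ nor $-w$ belongs to $\mathcal D_c$, so $N(w+tc)\ge N(w)$ for all $t\in\R$. By Step 1 and Blaschke's characterization, this cannot happen for every $c$. Hence $\pos(\mathcal D_{c_0})=\R^3$ for some $c_0$.

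Choose finitely many $b_i\in\mathcal D_{c_0}$ that positively span $\R^3$. Both properties survive small perturbations, so we may take the force component of each $b_i$ to be nonzero. Each $b_i$ is then the wrench of a force along a line.

\textbf{Step 3:} For $j\in\partial H(b_i)$, we have $H(b_i+tc_0)\ge H(b_i)+tc_0^\top j$. Since $b_i\in\mathcal D_{c_0}$, this forces $c_0^\top j<0$. By compactness, there is $\tau_0>0$ with $c_0^\top j\le-\tau_0\|j\|$ for all such $j$ and all $i$. With one agent, \eqref{eq:normal} shows that $v$ is a nonnegative multiple of one of these vectors $j$. Thus \eqref{eq:strict} holds.
\end{proof}

\begin{remark}
Theorem~\ref{thm:one} does not contradict \cite{lee}, whose statement concerns the linear model. It shows that, for exact Coulomb friction with compact support, positive spanning alone cannot give the single-agent guarantee. The lines of action are chosen freely and need not be normals to a prescribed outline. Particular layouts may still work with one agent, and a continuum of contacts as in \cite{lynch} is outside the present model.
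\end{remark}

\section{Examples}\label{sec:examples}

\subsubsection{Example 1 -- square object ($n=3$, $m=8$)}
The square in \cite{lee} has the channels $[\pm1;0;\pm l]$ and $[0;\pm1;\pm l]$. Take $l=1/\sqrt2$ in coordinates where the nominal limit surface is a sphere. After a rotation and a scaling, the channels are the vectors $[\pm1;\pm1;\pm1]$, so $\gamma_1=1/\sqrt3$.

The set $\Sigma_2$ is then the union of the six planes $w_i=\pm w_j$, $i<j$. If a unit vector with $c_1\ge c_2\ge|c_3|$ is at distance at least $d$ from all of them, then $c_2\ge\sqrt2d$ and $c_1\ge2\sqrt2d$. Thus $d^2\le1/10$, with equality at $[2;1;0]/\sqrt5$, and $\gamma_2=3/\sqrt{10}$.

In terms of the condition number $(1+\epsilon)/(1-\epsilon)$ of $H$, the threshold for one agent is $2+\sqrt3\approx3.7$ for general friction and $19+6\sqrt{10}\approx38.0$ for reversible friction. Two agents stabilize every regular reversible plant.

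\subsubsection{Example 2 -- opposed channels on each axis ($m=2n$)}
For $B=[I\ {-I}]$, the inner maximum in \eqref{eq:gamma} is the Euclidean norm of the $k$ entries of $c$ with largest absolute value. Hence $\gamma_k=\sqrt{k/n}$ for $k\le n$. For reversible plants with distortion at most $\epsilon$, a team with $n_a>\epsilon^2n/2$ is sufficient, and a team with $n_a<\epsilon^2n/2$ is not.

\section{Conclusion}\label{sec:conclusion}

We determined the number of agents required to stabilize a multi-channel system with unknown dry friction. For smooth and strongly convex limit surfaces, it is one for ellipsoids, $\lceil n/2\rceil$ for centrally symmetric surfaces, and $n$ in general. The robustness margins of smaller teams are the cosine measures $\gamma_{2n_a}$ and $\gamma_{n_a}$. The controller that attains these limits identifies no model and applies with inertia and noninstantaneous switching. For planar Coulomb friction under Assumption~\ref{as:coulomb}, two sufficiently strong agents work with every positively spanning layout, while one agent in the quasi-static regime does not.

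The analysis assumes a constant goal, exact state measurements, known channel vectors, and equal static and kinetic friction. It also relies on friction to stop the object, so it does not cover free-flyers. Open questions include the effect of measurement noise, the number of agents needed for articulated objects whose limit surfaces have facets, and whether Theorem~\ref{thm:one} remains true with rigid-body inertia.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:interp}}

We use the convex-envelope formula of Azagra, Le Gruyer and Mudarra \cite{azagra} to extend the gradient data $x\mapsto(I-cc^\top)x$ from $\Gamma$. The argument is given in full because we also need homogeneity and the dependence on $c$.

Let $A=\epsilon I-cc^\top$. For $x\in\Gamma$ and $w\in\R^n$, set
\begin{align*}
T_x(w)&=x^\top Aw-\tfrac12x^\top Ax,\\
Q_c(x,w)&=T_x(w)+\epsilon\|w-x\|^2 .
\end{align*}
For $x,x'\in\Gamma$ and $d=x-x'$, we have
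\[
T_x(w)-T_{x'}(w)=d^\top A(w-x)+\tfrac12d^\top Ad .
\]
Completing the square and using $2\epsilon A-A^2=\epsilon^2I-cc^\top$ gives
\begin{equation}\label{eq:square}
\begin{aligned}
Q_c(x,w)-T_{x'}(w)={}&\epsilon\Big\|w-x+\frac{Ad}{2\epsilon}\Big\|^2\\
&+\frac{\epsilon^2\|d\|^2-(c^\top d)^2}{4\epsilon}\ge0 .
\end{aligned}
\end{equation}
Define
\[
F_c(w)=\inf\textstyle\sum_it_iQ_c(x_i,w_i),
\]
where the infimum is over all finite convex combinations $w=\sum_it_iw_i$ and all $x_i\in\Gamma$. This function is convex and positively homogeneous of degree two, and it is even if $\Gamma=-\Gamma$. By \eqref{eq:square},
\[
T_x\le F_c\le Q_c(x,\cdot)\qquad\forall x\in\Gamma.
\]
In particular, $F_c$ is finite and $F_c\ge T_0=0$. The two bounds agree at $w=x$, so $Ax\in\partial F_c(x)$.

Translating all $w_i$ by $d$ and by $-d$ shows that
\[
F_c(w+d)+F_c(w-d)\le2F_c(w)+2\epsilon\|d\|^2\quad\forall d .
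\]
Hence $\epsilon\|\cdot\|^2-F_c$ is convex. With $\varphi=F_c-\frac\epsilon2\|\cdot\|^2$, both functions $\frac\epsilon2\|\cdot\|^2\pm\varphi$ are convex. Therefore $\varphi$ is differentiable with $\epsilon$-Lipschitz gradient. Put
\[
H_c=F_c+\tfrac{1-\epsilon}2\|\cdot\|^2=\varphi+\tfrac12\|\cdot\|^2 .
\]
Properties (a) and (d) follow. For $x\in\Gamma$, we have $\nabla H_c(x)=Ax+(1-\epsilon)x=(I-cc^\top)x$, which gives (b).

Finally, \eqref{eq:square} with $x'=0$ and the strict slack $\epsilon'<\epsilon$ in \eqref{eq:chord} give
\[
Q_c(x,w)\ge K^{-1}(\|x\|^2+\|w\|^2)
\]
on $\Gamma\times\R^n$, uniformly in $c\in\mathcal U$. Also, $|Q_c-Q_{c'}|\le K\|c-c'\|(\|x\|^2+\|w\|^2)$. Thus $Q_c\le(1+K\|c-c'\|)Q_{c'}$. This inequality passes to $F_c$ and then to $H_c$, which proves (c). \hfill$\square$

\subsection{Proof of Claim~\ref{claim:cone}}

Write $\mathcal K=\mathcal K_\delta$. We first show that, for each $\xi=y+zc_0\in\mathcal K$ and each admissible $f$, there is $F\in\partial\Psi_0(\xi)$ such that
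\begin{equation}\label{eq:tangent}
\xi+s(f-F)\in\mathcal K\quad\text{for all small }s>0 .
\end{equation}
Near any point with $y\in Y\setminus\{0\}$ and $|z|\le\|y\|$, we have $\Psi_0(\xi)=\|\xi\|+\theta z$.

\textbf{Case 1:} Let $\xi=0$. If $f_y=0$, then $f=0$ and we take $F=0$. Otherwise put $\hat f=f_y/\|f_y\|$ and $t=\min\{1,\|f_y\|\}$. The convex set $\partial\Psi_0(0)$ contains $0$ and $\nabla\Psi_0(\hat f)=\hat f+\theta c_0$. It therefore contains $F=t(\hat f+\theta c_0)$. By \eqref{eq:fz},
\[
f-F=(\|f_y\|-t)\hat f+(f_z-\theta t)c_0\in\mathcal K .
\]

\textbf{Case 2:} Let $\xi\ne0$ and $z=-\tau\|y\|$. Since $\tau<1$, we have $F=\nabla\Psi_0(\xi)=\xi/\|\xi\|+\theta c_0$. Then
\[
\xi+s(f-F)=(1-s/\|\xi\|)\xi+s(f-\theta c_0),
\]
and $f-\theta c_0\in\mathcal K$ by \eqref{eq:fz}.

\textbf{Case 3:} Let $z<-\tau\|y\|$, and take $F=\nabla\Psi_0(\xi)$. Near $\xi$, the function $\Psi_0$ depends only on $\|y\|$ and $z$, because $\chi=1$ there if $y\ne0$ and $\zeta=0$ there if $y=0$. Hence $PF$ is a multiple of $y$, and $y+s(f_y-PF)\in Y_\delta$ for small $s>0$. The strict inequality on $z$ also persists. This completes the proof of \eqref{eq:tangent}.

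Now let $\dot\xi=f-F'$ with $F'\in\partial\Psi_0(\xi)$, and let $\bar\xi$ be the projection of $\xi$ onto $\mathcal K$. Choose $F\in\partial\Psi_0(\bar\xi)$ as in \eqref{eq:tangent}. Almost everywhere,
\begin{align*}
\frac{d}{dt}\,\tfrac12\|\xi-\bar\xi\|^2&=(\xi-\bar\xi)^\top(f-F')\\
&\le(\xi-\bar\xi)^\top(f-F)\le0 .
\end{align*}
The first inequality is monotonicity of $\partial\Psi_0$. The second holds because $\xi-\bar\xi$ is normal to $\mathcal K$ at $\bar\xi$. The distance to $\mathcal K$ is thus nonincreasing, which proves invariance. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{lee} D. Lee, D. V. Dimarogonas, and H. J. Kim, ``Switching control of underactuated multi-channel systems with input constraints for cooperative manipulation,'' arXiv:2511.22810, 2025.

\bibitem{marchesini} G. Marchesini \emph{et al.}, ``Multi-agent transportation of free-flyers in microgravity via pushing interaction under human-in-the-loop control,'' arXiv:2609.24376, 2026.

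\bibitem{goyal} S. Goyal, A. Ruina, and J. Papadopoulos, ``Planar sliding with dry friction. Part 1. Limit surface and moment function,'' \emph{Wear}, vol. 143, pp. 307--330, 1991.

\bibitem{howe} R. D. Howe and M. R. Cutkosky, ``Practical force-motion models for sliding manipulation,'' \emph{Int. J. Robot. Res.}, vol. 15, no. 6, pp. 557--572, 1996.

\bibitem{mason} M. T. Mason, ``Mechanics and planning of manipulator pushing operations,'' \emph{Int. J. Robot. Res.}, vol. 5, no. 3, pp. 53--71, 1986.

\bibitem{lynch} K. M. Lynch and M. T. Mason, ``Stable pushing: Mechanics, controllability, and planning,'' \emph{Int. J. Robot. Res.}, vol. 15, no. 6, pp. 533--556, 1996.

\bibitem{sudsang} A. Sudsang, F. Rothganger, and J. Ponce, ``Motion planning for disc-shaped robots pushing a polygonal object in the plane,'' \emph{IEEE Trans. Robot. Autom.}, vol. 18, no. 4, pp. 550--562, 2002.

\bibitem{zhou} J. Zhou, J. A. Bagnell, and M. T. Mason, ``A fast stochastic contact model for planar pushing and grasping: Theory and experimental validation,'' arXiv:1705.10664, 2017.

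\bibitem{heins} A. Heins and A. P. Schoellig, ``Force Push: Robust single-point pushing with force feedback,'' arXiv:2401.17517, 2024.

\bibitem{wang} G. Wang, K. Ren, and K. Hang, ``UNO Push: Unified nonprehensile object pushing via non-parametric estimation and model predictive control,'' arXiv:2403.13274, 2024.

\bibitem{tang} Z. Tang, Y. Feng, and M. Guo, ``Collaborative planar pushing of polytopic objects with multiple robots in complex scenes,'' arXiv:2405.07908, 2024.

\bibitem{nguyen} D. A. Nguyen and T. D. Ngo, ``Force-closure condition for cooperative multi-robot pushing of rectangular objects,'' arXiv:2611.13268, 2026.

\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{kolda} T. G. Kolda, R. M. Lewis, and V. Torczon, ``Optimization by direct search: New perspectives on some classical and modern methods,'' \emph{SIAM Rev.}, vol. 45, no. 3, pp. 385--482, 2003.

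\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, no. 12, pp. 1097--1103, 1986.

\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, pp. 837--842, 1934.

\bibitem{james} R. C. James, ``Inner products in normed linear spaces,'' \emph{Bull. Amer. Math. Soc.}, vol. 53, pp. 559--564, 1947.

\bibitem{azagra} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{J. Funct. Anal.}, vol. 274, pp. 3003--3032, 2018.

\end{thebibliography}

\end{document}
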